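\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[sort]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bI}{\boldsymbol{\rm I}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bi}{\mathbf{i}}
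\newcommand{\bj}{\mathbf{j}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\per}{{\rm per}}
\newcommand{\tr}{{\rm tr}}

\title{Sparse Hanson-Wright Inequality for a Bilinear Form with Arbitrarily Dependent Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We prove a Hanson-Wright inequality for a bilinear form of randomly masked vectors, centered at its mean given the masks. The masks may have any joint distribution. Their dependence enters only through the positive parts of their cumulants, and a bound at level $\alpha$ uses cumulants of order $O(\log(1/\alpha))$. For independent pairs of masks, the result yields the inequality of Park, Wang and Lim, together with the sparsity-weighted operator norm and the Bennett-type term found in later work. It also covers sampling without replacement, limited independence, blockwise and Markov missingness, and correlated unbounded multiplicative errors. The proof uses a formula in squared permanents which, for Gaussian data, gives the even moments up to a numerical factor for every matrix and every mask. We apply the inequality to testing cross-covariances of time series observed in bursts.

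\vskip0.5cm
\noindent {\bf Keywords:} Concentration inequality; cumulant; dependent missingness; permanent; Poisson cluster process.
\end{abstract}

\section{Introduction}

Let $\bZ_1,\bZ_2$ be random vectors in $\mathbb{R}^n$ that are seen only through their entrywise products with random masks $\bgamma_i=(\gamma_{i1},\ldots,\gamma_{in})^\top$, $i=1,2$. For a fixed real matrix $\bA=(a_{ij})$, consider
$$
S=(\bZ_1*\bgamma_1)^\top\bA(\bZ_2*\bgamma_2)=\sum_{i,j}a_{ij}\gamma_{1i}\gamma_{2j}Z_{1i}Z_{2j}.
$$
The Hanson-Wright inequality \citep{RV} treats the quadratic form without masks, and \cite{Zhou} added independent Bernoulli masks. \cite{PWL} considered independent centered pairs $(Z_{1j},Z_{2j})$ with $\|Z_{ij}\|_{\psi_2}\le K_i$ and, independently of them, independent Bernoulli pairs $(\gamma_{1j},\gamma_{2j})$. With $\pi_{ij}=\E\gamma_{ij}$ and $\pi_{12,j}=\E\gamma_{1j}\gamma_{2j}$, their main theorem is
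\begin{equation}\label{eq:PWL}
\PP\big[|S-\E S|>t\big]\le2\exp\left\{-c\min\left(\frac{t^2}{K_1^2K_2^2\|\bA\|_{F,\pi}^2},\frac{t}{K_1K_2\|\bA\|_2}\right)\right\},
\end{equation}
where $\|\bA\|_{F,\pi}^2=\sum_j a_{jj}^2\pi_{12,j}+\sum_{i\ne j}a_{ij}^2\pi_{1i}\pi_{2j}$.

Later work has addressed the term $\|\bA\|_2$, which does not reflect sparsity. \cite{HWZ} obtained Bennett-type bounds. \cite{DHWZ25} proved a four-term bound with a sparsity-weighted operator norm, in the form known from \cite{GLZ} and \cite{KL}. This was extended to polynomials by \cite{DW}, and \cite{DHWZ26} gained a logarithmic factor in its last term. All of these results take the masks to be independent over $j$. That excludes a sample of fixed size, a batch of measurements lost together, and a device that records in bursts.

In this paper we remove the independence assumption. Theorem \ref{thm:main} gives both a bound of the form (\ref{eq:PWL}) and a four-term bound for masks with an arbitrary joint law. The probabilities $\pi_{ij}$ and $\pi_{12,j}$ are replaced by the gradient and the Hessian of a majorant of the cumulant generating function. For independent masks we obtain the known rates, so the gain is in the hypothesis; see Table \ref{tab:prev}.

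The difficulty is that upper bounds on joint observation probabilities cannot be inserted into the moments of $S$. For example, let $\bZ_1,\bZ_2$ be independent standard normal vectors, independent of the masks. The coefficient of $\gamma_{11}^2\gamma_{12}^2\gamma_{21}^2\gamma_{22}^2$ in $\E[S^4|\bgamma_1,\bgamma_2]$ is
$$
6a_{11}^2a_{22}^2+6a_{12}^2a_{21}^2+24a_{11}a_{12}a_{21}a_{22},
$$
which can be negative. For complex normal vectors, the corresponding coefficient in the fourth absolute moment is the square $4(a_{11}a_{22}+a_{12}a_{21})^2$, and the same happens at every order (Theorem \ref{thm:per}). We can therefore replace the mask by any other mask with larger mixed moments. We construct such a mask from a Poisson process of clusters, to which decoupling applies.

\begin{table}[t]
\centering
\begin{tabular}{|p{5.2cm}|p{3.9cm}|p{5.4cm}|}
\hline
Reference & Masks & Type of bound\\
\hline
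\cite{Zhou} & independent & two terms\\
\cite{PWL} & independent pairs & two terms\\
\cite{HWZ} & independent & Bennett type\\
\cite{DHWZ25,DHWZ26} & independent & four terms, Bennett type\\
\hline
Theorem \ref{thm:main} & any joint law & two terms and four terms\\
Theorem \ref{thm:per} & any joint law & two-sided for Gaussian data\\
\hline
\end{tabular}
\caption{Assumptions on the masks in sparse Hanson-Wright inequalities.}
\label{tab:prev}
\end{table}

There is related work on dependent selectors. \cite{CJN} condition on negatively correlated selectors and bound the resulting Frobenius norm, as we do in Lemma \ref{lem:bounded}. \cite{AK} prove matrix concentration inequalities for dependent binary variables. \cite{FW}, following \cite{Li}, show that a random set whose inclusion probabilities of all orders are bounded by those of a product measure is stochastically dominated by a product measure after thinning. Our comparison concerns only moments of $S$, but it needs finitely many orders and allows a dependent reference mask. This is what lets us treat positive dependence. Cumulant conditions are a classical tool for sums of dependent variables \citep{SS}.

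Section 2 states the results, Section 3 derives thresholds for testing cross-covariances, and Section 4 discusses what remains open. The proofs are in the Appendix.

\section{Main result}

We write $\|\bA\|_2$, $\|\bA\|_F$ and $\|\bA\|_{\max}$ for the operator norm, the Frobenius norm and the largest absolute entry, and $\bD(\bx)$ for the diagonal matrix with diagonal $\bx$. For a random variable, $\|X\|_{L_r}=(\E|X|^r)^{1/r}$ and $\|X\|_{\psi_2}=\sup_{r\ge1}r^{-1/2}\|X\|_{L_r}$. The letters $c,C$ denote positive numerical constants that may change from line to line. Put $[n]=\{1,\ldots,n\}$ and $V=\{1,2\}\times[n]$. A \emph{mask} is any real random vector $\bgamma=(\bgamma_1,\bgamma_2)=(\gamma_v)_{v\in V}$.

Of the data we require only the inequality without masks.

\begin{assumption}\label{as:data}
The mask is measurable with respect to a $\sigma$-field $\cG$. Almost surely, the conditional law of $(\bZ_1,\bZ_2)$ given $\cG$ satisfies
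$$
\big\|\bZ_1^\top\bB\bZ_2-\E\bZ_1^\top\bB\bZ_2\big\|_{L_r}\le K\big(\sqrt r\|\bB\|_F+r\|\bB\|_2\big)
$$
for all $n\times n$ matrices $\bB$ and all $r\ge2$. We set $S_0=S-\E[S|\cG]$.
\end{assumption}

\noindent
Suppose the data are independent of $\cG=\sigma(\bgamma)$. For independent centered sub-Gaussian pairs, the assumption holds with $K=CK_1K_2$, by (\ref{eq:PWL}) with all masks equal to one \citep[see also][]{PWL21}. It holds with the same $K$ for centered jointly normal vectors with $\|{\rm Cov}(\bZ_i)\|_2\le K_i^2$: write both as linear images of one standard normal vector and apply the Hanson-Wright inequality.

We next describe the dependence of the mask. For a multi-index $\beta\in\{0,1,\ldots\}^V$, let $|\beta|=\sum_v\beta_v$, $\beta!=\prod_v\beta_v!$ and $\bx^\beta=\prod_vx_v^{\beta_v}$. For formal power series, $f\preceq g$ means that no coefficient of $f$ exceeds the corresponding coefficient of $g$. Let
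$$
\cM(\bx)=\sum_\beta\E\big[\bgamma^{2\beta}\big]\frac{\bx^\beta}{\beta!}
$$
be the formal moment generating function of the squares $\gamma_v^2$.

\begin{definition}
Let $m\in\{1,2,\ldots,\infty\}$. A series $\Lambda(\bx)=\sum_{\beta\ne0}c_\beta\bx^\beta$ with all $c_\beta\ge0$ is a \emph{majorant of order $m$} for $\bgamma$ if $\cM\preceq e^\Lambda$ up to total degree $2m$.
\end{definition}

\noindent
Every mask with $4m$ finite moments has a polynomial majorant of order $m$, given by the positive parts of its cumulants (Lemma \ref{lem:majorant} below). For a majorant $\Lambda$ and a number $\tau>0$, define
$$
\rho_v=\frac{\partial\Lambda}{\partial x_v}(\bone/\tau),\qquad
\rho_{12,ij}=\frac{\partial^2\Lambda}{\partial x_{1i}\partial x_{2j}}(\bone/\tau).
$$
We consider only those $\tau$ for which these are finite. With $\brho_i=(\rho_{i1},\ldots,\rho_{in})^\top$, let
\begin{align*}
\|\bA\|_{F,\rho}^2&=\sum_{i,j}a_{ij}^2(\rho_{1i}\rho_{2j}+\rho_{12,ij}),\qquad
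\|\bA\|_{2,\rho}=\|\bD(\brho_1)^{1/2}\bA\bD(\brho_2)^{1/2}\|_2,\\
\|\bA\|_{R,\rho}^2&=\max\Big\{\max_i\sum_ja_{ij}^2\rho_{2j},\ \max_j\sum_ia_{ij}^2\rho_{1i}\Big\}.
\end{align*}

Our main theorem is the following, with the convention $t/0=\infty$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:data} hold, and let $\Lambda$ be a majorant of order $m\le\infty$ for $\bgamma$.
\begin{enumerate}
\item[(i)] If $|\gamma_v|\le1$ for all $v$, then for every $\tau\ge1$ and $t>0$,
$$
\PP\big[|S_0|>Kt\big]\le2\exp\left\{-c\min\left(\frac{t^2}{\|\bA\|_{F,\rho}^2},\ \frac{t}{\tau\|\bA\|_2},\ m\right)\right\}.
$$
\item[(ii)] For any mask, bounded or not, and every $\tau>0$ and $t>0$,
\begin{multline*}
\PP\big[|S_0|>Kt\big]\le2\exp\Bigg\{-c\min\Bigg(\frac{t^2}{\|\bA\|_{F,\rho}^2},\ \frac{t}{\|\bA\|_{2,\rho}},\\
\Big(\frac{t}{\sqrt\tau\|\bA\|_{R,\rho}}\Big)^{2/3},\ \Big(\frac{t}{\tau\|\bA\|_{\max}}\Big)^{1/2},\ m\Bigg)\Bigg\}.
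\end{multline*}
\end{enumerate}
\end{theorem}

\noindent
The parameter $\tau$ is free. For Bernoulli masks, the natural choice is the typical number of entries that are observed together. The two parts of the theorem come from two moment bounds.

\begin{lemma}\label{lem:bounded}
In the setting of Theorem \ref{thm:main}(i) with $m<\infty$,
$$
\|S_0\|_{L_{2m}}\le CK\big(\sqrt m\|\bA\|_{F,\rho}+m\tau\|\bA\|_2\big).
$$
\end{lemma}

\begin{lemma}\label{lem:general}
In the setting of Theorem \ref{thm:main}(ii) with $m<\infty$,
$$
\|S_0\|_{L_{2m}}\le CK\big(\sqrt m\|\bA\|_{F,\rho}+m\|\bA\|_{2,\rho}+m^{3/2}\sqrt\tau\|\bA\|_{R,\rho}+m^2\tau\|\bA\|_{\max}\big).
$$
\end{lemma}

\noindent
Both are proved in Appendix \ref{app:main}. As $S_0$ is linear in $\bA$, one may also split $\bA$ into two matrices and apply one lemma to each.

Lemma \ref{lem:general} rests on a bound that is optimal for each mask separately. For $\bi,\bj\in[n]^m$, let $\bA_{\bi\bj}=(a_{i_kj_l})_{k,l\le m}$. Its permanent is $\per(\bA_{\bi\bj})=\sum_\sigma\prod_ka_{i_kj_{\sigma(k)}}$, where $\sigma$ runs over the permutations of $[m]$. Define
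$$
\|\bA\|_{\bgamma,m}=\Bigg(\sum_{\bi,\bj\in[n]^m}\per(\bA_{\bi\bj})^2\ \E\prod_{k=1}^m\gamma_{1i_k}^2\gamma_{2j_k}^2\Bigg)^{1/(2m)}.
$$
In the setting of (\ref{eq:PWL}), $\|\bA\|_{\bgamma,1}$ equals $\|\bA\|_{F,\pi}$.

\begin{theorem}\label{thm:per}
Let Assumption \ref{as:data} hold, and let $\bg_1,\bg_2$ be independent standard normal vectors, independent of $\bgamma$. For every mask and every integer $m\ge1$,
$$
\frac{\|S_0\|_{L_{2m}}}{8K}\le\|\bA\|_{\bgamma,m}\le2\big\|(\bg_1*\bgamma_1)^\top\bA(\bg_2*\bgamma_2)\big\|_{L_{2m}}.
$$
Consequently, if another mask $\bgamma'$, independent of $(\bg_1,\bg_2)$, satisfies $\E\bgamma^{2\beta}\le L^{2m}\E(\bgamma')^{2\beta}$ for all $|\beta|=2m$, then
\begin{equation}\label{eq:compare}
\|S_0\|_{L_{2m}}\le16KL\big\|(\bg_1*\bgamma'_1)^\top\bA(\bg_2*\bgamma'_2)\big\|_{L_{2m}}.
\end{equation}
\end{theorem}

\noindent
The proof is in Appendix \ref{app:per}. Since $(\bg_1,\bg_2)$ satisfies Assumption \ref{as:data} with a numerical $K$, the first bound is attained up to a numerical factor for every $\bA$, $\bgamma$ and $m$.

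To use Theorem \ref{thm:main}, one needs a majorant. The next lemma gives two constructions. It is proved, with the remaining statements of this section, in Appendix \ref{app:examples}.

\begin{lemma}\label{lem:majorant}
(a) Let $m<\infty$ and $\E\gamma_v^{4m}<\infty$ for all $v$. If $\kappa_\beta$ are the joint cumulants of $(\gamma_v^2)_{v\in V}$, then $\sum_{1\le|\beta|\le2m}\max(\kappa_\beta,0)\,\bx^\beta/\beta!$ is a majorant of order $m$.

(b) Let the $\gamma_v$ be Bernoulli variables. Suppose that numbers $\nu(U)\ge0$, $\emptyset\ne U\subset V$, satisfy
$$
\PP[\gamma_v=1\text{ for all }v\in T]\le\sum_{\mathcal P}\prod_{U\in\mathcal P}\nu(U),\qquad1\le|T|\le2m,
$$
where $\mathcal P$ runs over the partitions of $T$. Then $\sum_U\nu(U)\prod_{v\in U}(e^{x_v}-1)$ is a majorant of order $m$.
\end{lemma}

Our first consequence replaces the independence of the masks in (\ref{eq:PWL}) by one-sided inequalities of bounded order. Let $\bA_{\rm off}$ be $\bA$ with its diagonal set to zero. Define $\|\cdot\|_{2,\pi}$ and $\|\cdot\|_{R,\pi}$ by using $\pi_v$ in place of $\rho_v$.

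\begin{corollary}\label{cor:product}
Let Assumption \ref{as:data} hold with Bernoulli masks, and let $m<\infty$. Suppose that some numbers $0\le\pi_{12,j}\le\min(\pi_{1j},\pi_{2j})$ satisfy
\begin{equation}\label{eq:product}
\E\prod_{i\in I}\gamma_{1i}\prod_{j\in J}\gamma_{2j}\le\prod_{i\in I\setminus J}\pi_{1i}\prod_{j\in J\setminus I}\pi_{2j}\prod_{j\in I\cap J}\pi_{12,j}\qquad\text{for }|I|,|J|\le2m.
\end{equation}
Put $G=\sqrt m\|\bA\|_{F,\pi}+m\|\bA_{\rm off}\|_{2,\pi}+m^{3/2}\|\bA_{\rm off}\|_{R,\pi}$ and $H=m^2\|\bA_{\rm off}\|_{\max}$. Then
$$
\|S_0\|_{L_{2m}}\le CK\left[\sqrt m\|\bA\|_{F,\pi}+m\max_j|a_{jj}|+\min\left\{m\|\bA\|_2,\ G+\frac{H}{\log(e+H/G)}\right\}\right].
$$
In the setting of (\ref{eq:PWL}), the same bound holds for $S-\E S$ and every $m$, with $K=K_1K_2$, and it implies (\ref{eq:PWL}).
\end{corollary}

\noindent
Condition (\ref{eq:product}) holds when $\bgamma_1=\bgamma_2$ indicates a sample drawn uniformly without replacement, and when the pairs are only $4m$-wise independent. It survives conditioning on any event of probability at least $1/2$, if the $\pi$'s are doubled. The logarithmic factor is the one that \cite{HWZ} and \cite{DHWZ26} obtain for sub-Gaussian data with independent masks.

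The following models allow strong positive dependence, for which (\ref{eq:product}) fails with the true marginals.

\begin{proposition}\label{prop:examples}
In each case below there is a majorant of infinite order with the stated parameters.
\begin{enumerate}
\item[(a)] \emph{Local dependence.} The $\gamma_v$ are Bernoulli variables, and $V$ carries a graph with degrees at most $d\ge1$ such that subfamilies indexed by disjoint sets with no edge between them are independent. Then
$$
\tau=4d,\qquad\rho_v\le3\E\gamma_v,\qquad\rho_{12,ij}\le7\E\gamma_{1i}\gamma_{2j}.
$$
\item[(b)] \emph{Bursts.} We have $|\gamma_{1j}|,|\gamma_{2j}|\le\delta_j$ for Bernoulli variables $\delta_j$ such that, for some $\pi>0$ and $0\le\lambda<1$,
\begin{equation}\label{eq:burst}
\E\,\delta_{j_1}\cdots\delta_{j_k}\le\pi\prod_{l=2}^k\big(\pi+\lambda^{j_l-j_{l-1}}\big)\qquad\text{for all }j_1<\cdots<j_k.
\end{equation}
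Then
$$
\tau=\frac5{1-\lambda},\qquad\rho_v\le6\pi,\qquad\rho_{12,ij}\le6\pi\Big(\frac{1+\lambda}2\Big)^{|i-j|}.
$$
\item[(c)] \emph{Unbounded errors.} We have $|\gamma_v|\le\sigma(1+|\varepsilon_v|)$, where $\sigma>0$ and $(\varepsilon_v)$ is a centered normal vector with unit variances and $\max_u\sum_v|{\rm Cov}(\varepsilon_u,\varepsilon_v)|\le L$. Then
$$
\tau=8\sigma^2L,\qquad\rho_v\le6\sigma^2,\qquad\rho_{12,ij}\le32\sigma^4.
$$
\end{enumerate}
\end{proposition}

\noindent
In case (a) with non-negatively correlated masks, $\|\bA\|_{F,\rho}^2$ is at most 16 times the variance of $(\bg_1*\bgamma_1)^\top\bA(\bg_2*\bgamma_2)$, whatever the value of $d$. The price of dependence is paid in the other terms, and in general it cannot be lowered.

\begin{proposition}\label{prop:sharp}
Even for Bernoulli masks, $m=\infty$ and $\bA=\bI$, the factor $\tau$ in $\tau\|\bA\|_2$ or in $\tau\|\bA\|_{\max}$ in Theorem \ref{thm:main} cannot be replaced by a function that is $o(\tau)$ as $\tau\to\infty$.
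\end{proposition}

The conditional centering is also necessary at this level of generality. Let all $\gamma_v$ equal a single Bernoulli$(1/2)$ variable, so that $\sum_vx_v$ is a majorant. If $\bA=\bI$ and $\bZ_1=\bZ_2$ consists of independent signs, then $|S-\E S|=n/2$, although $\|\bA\|_{F,\rho}=\sqrt n$. Under the null hypotheses of the next section, the two centerings coincide.

\section{Application to testing the cross-covariance matrix}

Let $(\bX_i,\bY_i)\in\mathbb{R}^p\times\mathbb{R}^q$, $i\in[n]$, be a centered time series. We observe $\tilde X_{ik}=\delta^X_{ik}X_{ik}$ and $\tilde Y_{j\ell}=\delta^Y_{j\ell}Y_{j\ell}$. For a window length $h\in[n]$, we test the $pq$ hypotheses
$$
\mathcal H_{0,k\ell}:\ {\rm Cov}(X_{ik},Y_{j\ell})=0\quad\text{whenever }|i-j|<h.
$$
For $h=1$ and i.i.d.\ observations, these are the hypotheses studied by \cite{PWL}. We reject $\mathcal H_{0,k\ell}$ when the absolute value of
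$$
T_{k\ell}=\sum_{|i-j|<h}\tilde X_{ik}\tilde Y_{j\ell}
$$
exceeds a threshold. This statistic is a bilinear form with $a_{ij}=1_{(|i-j|<h)}$.

\begin{assumption}\label{as:test}
The data are independent of the $\sigma$-field $\cG$ generated by all the $\delta$'s. For each $(k,\ell)$, the vectors $(X_{ik})_{i\le n}$ and $(Y_{j\ell})_{j\le n}$ satisfy Assumption \ref{as:data} with constant $K$.
\end{assumption}

\noindent
Under $\mathcal H_{0,k\ell}$ we have $\E[T_{k\ell}|\cG]=0$. Fix $0<\alpha<1$ and let $m=\lceil\log(pq/\alpha)\rceil$. By Markov's inequality, $|T_{k\ell}|$ exceeds $e$ times the bound of Lemma \ref{lem:general} with probability at most $e^{-2m}\le\alpha/(pq)$. This threshold therefore controls the family-wise error rate at level $\alpha$, whichever of the hypotheses are true.

\subsection{Missing data case}

Suppose the $\delta$'s are observation indicators and that, for each $(k,\ell)$, the sequence $\delta_j=\max(\delta^X_{jk},\delta^Y_{j\ell})$ satisfies (\ref{eq:burst}). This holds if a recording device is switched on and off by a stationary two-state Markov chain with mean $\pi$ and lag-one correlation $\lambda\ge0$, since then $\PP[\delta_{j+s}=1|\delta_j=1]=\pi+(1-\pi)\lambda^s$.

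Put $L=1/(1-\lambda)$. Proposition \ref{prop:examples}(b) gives $\tau=5L$ and
$$
\|\bA\|_{F,\rho}^2\le72nh\pi^2+24n\pi L,\qquad\|\bA\|_{2,\rho}\le12h\pi,\qquad\|\bA\|_{R,\rho}^2\le12h\pi.
$$
As $m^{3/2}\sqrt{Lh\pi}\le h\pi m+Lm^2$, a valid threshold is
\begin{equation}\label{eq:threshold}
CK\Big\{\sqrt{n\pi(h\pi+L)m}+h\pi m+Lm^2\Big\}.
\end{equation}
The first term is the largest when $n\ge hm$ and $n\pi\ge Lm^3$. For the Markov device with $L\le h$ and independent standard normal data,
$$
{\rm Var}(T_{k\ell})=\sum_{|i-j|<h}\pi\big\{\pi+(1-\pi)\lambda^{|i-j|}\big\}
$$
has order $n\pi(h\pi+L)$. In this range, (\ref{eq:threshold}) is thus of the order of $\sqrt m$ standard deviations.

Inequality (\ref{eq:PWL}) covers this device only when $\lambda=0$, and then has $hm$ in place of the last two terms of (\ref{eq:threshold}). For $h\pi\ge1$, it reaches the order of $\sqrt m$ standard deviations only when $n\ge chm/\pi^2$.

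\subsection{Measurement error case}

\cite{PWL} treated bounded multiplicative errors and suggested truncated normal errors as a further problem. A normal variable with mean and standard deviation in $(0,\sigma]$, conditioned to be positive, is stochastically smaller than $\sigma(1+|\varepsilon|)$ with $\varepsilon$ standard normal. It can therefore be written as an increasing function of $|\varepsilon|$ that is at most $\sigma(1+|\varepsilon|)$. Correlating the $\varepsilon$'s makes the errors dependent across time and across variables.

More generally, suppose that for each $(k,\ell)$ the errors satisfy the condition of Proposition \ref{prop:examples}(c). Then $\|\bA\|_{F,\rho}^2\le C\sigma^4nh$, while $\|\bA\|_{2,\rho}$ and $\|\bA\|_{R,\rho}^2$ are at most $12\sigma^2h$. The same calculation gives the threshold
$$
CK\sigma^2\Big\{\sqrt{nhm}+hm+Lm^2\Big\}.
$$
The correlation of the errors affects only the last term.

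\section{Discussion}

The sparse Hanson-Wright inequality does not need independent masks. At level $\alpha$, upper bounds on mixed moments of order $O(\log(1/\alpha))$ suffice, both for the two-term inequality and for its sparsity-weighted refinement.

Some questions remain. The factor $\tau$ is optimal over all masks, but it may be improvable for a particular class such as Markov chains. Our bounds leave out $\E[S|\cG]-\E S$. For independent centered pairs of data this is a linear statistic of the products $\gamma_{1j}\gamma_{2j}$, and controlling it requires two-sided information on the mask. We have not treated data with unknown non-zero means. Finally, the thresholds of Section 3 contain numerical constants that we have not optimized.

\newpage
\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We may assume $\bA\ne0$. A majorant of order $m$ is a majorant of every smaller order. Lemmas \ref{lem:bounded} and \ref{lem:general} therefore give bounds of the form
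$$
\|S_0\|_{L_{2k}}\le C_0K\sum_lk^{s_l}b_l\qquad\text{for all integers }1\le k\le m,
$$
with at most four terms and $1/2\le s_l\le2$. Let $u=\min\big\{m,\ \min_l(t/(4eC_0b_l))^{1/s_l}\big\}$. If $u\ge1$, Markov's inequality with $k=\lfloor u\rfloor$ gives $\PP[|S_0|>Kt]\le e^{-2k}\le e^{-u}$. If $u<1$, then $2e^{-u/2}>1$. In both cases the probability is at most $2e^{-u/2}$, which proves the theorem. It remains to prove the two lemmas.

\subsection{A dominating Poisson cluster process}\label{app:poisson}

Fix $m<\infty$. Deleting the terms of $\Lambda$ of degree above $2m$ leaves a majorant of order $m$ and increases none of the $\rho$'s. So we assume that $\Lambda=\sum_\beta c_\beta\bx^\beta$ is a polynomial. Let $N_\beta$ be independent Poisson variables with means $w_\beta$, and define the random vector $\bzeta=(\zeta_v)_{v\in V}$ by
$$
w_\beta=c_\beta(e\tau)^{-|\beta|},\qquad\bzeta=\sum_\beta N_\beta\,\beta.
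$$
We regard $N_\beta$ as the number of clusters of type $\beta$. By the definition of the $\rho$'s,
\begin{equation}\label{eq:weights}
\sum_\beta w_\beta e^{|\beta|}\beta_v=\frac{\rho_v}{\tau},\qquad
\sum_\beta w_\beta e^{|\beta|}\beta_{1i}\beta_{2j}=\frac{\rho_{12,ij}}{\tau^2}.
\end{equation}

The cumulant generating function of $e\tau\bzeta$ is $\sum_\beta w_\beta\{\exp(e\tau\sum_v\beta_vx_v)-1\}$. Each summand has non-negative Taylor coefficients. In the summand indexed by $\beta$, the coefficient of $\bx^\beta$ is
$$
w_\beta(e\tau)^{|\beta|}\prod_{v:\beta_v>0}\frac{\beta_v^{\beta_v}}{\beta_v!}\ge c_\beta.
$$
Hence this function dominates $\Lambda$ in the order $\preceq$. Exponentiation preserves $\preceq$ among series with non-negative coefficients, so
\begin{equation}\label{eq:domination}
\E\bgamma^{2\beta}\le(e\tau)^{|\beta|}\,\E\bzeta^\beta,\qquad|\beta|\le2m.
\end{equation}

\subsection{Proof of Lemma \ref{lem:bounded} (bounded masks)}

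Let $W=\sum_{i,j}a_{ij}^2\gamma_{1i}^2\gamma_{2j}^2$. We apply Assumption \ref{as:data} to $\bB=\bD(\bgamma_1)\bA\bD(\bgamma_2)$, for which $\|\bB\|_F^2=W$ and $\|\bB\|_2\le\|\bA\|_2$. This gives
$$
\|S_0\|_{L_{2m}}\le K\big(\sqrt{2m}\,\|W\|_{L_m}^{1/2}+2m\|\bA\|_2\big).
$$
Since $\tau\ge1$, it suffices to show that
\begin{equation}\label{eq:W}
\|W\|_{L_m}\le e^4\big(\|\bA\|_{F,\rho}^2+m\tau^2\|\bA\|_2^2\big).
\end{equation}

\subsubsection*{Step 1. Reduction to $\rho_v\le1$}
Let $V_1=\{v:\rho_v>1\}$, and let $\bx^0$ be $\bx$ with its coordinates in $V_1$ set to zero. As $\gamma_v^2\le1$, we have $\cM(\bx)\preceq\cM(\bx^0)\exp(\sum_{v\in V_1}x_v)$. Thus $\Lambda(\bx^0)+\sum_{v\in V_1}x_v$ is also a majorant of order $m$. Passing to it increases none of the $\rho$'s and makes every $\rho_v$ at most one. We construct $\bzeta$ from this majorant.

\subsubsection*{Step 2. Comparison with the support of the clusters}
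Put $\eta_v=1_{(\zeta_v\ge1)}$, and let $T\subset V$ with $1\le|T|\le2m$. We identify subsets of $V$ with their indicator multi-indices. For a partition $\mathcal P$ of $T$, consider the event that $N_U=1$ for each $U\in\mathcal P$, and $N_\beta=0$ for every other $\beta$ whose support meets $T$. These events are disjoint, and each implies $\eta_v=1$ on $T$.

By (\ref{eq:weights}), the sum of $w_\beta$ over the types meeting $T$ is at most $\sum_{v\in T}\rho_v/\tau\le|T|$. The event of $\mathcal P$ therefore has probability at least $e^{-|T|}\prod_{U\in\mathcal P}w_U$. Comparing the coefficients of $\prod_{v\in T}x_v$ in $\cM$ and $e^\Lambda$, we get
$$
\E\prod_{v\in T}\gamma_v^2\le\sum_{\mathcal P}\prod_{U\in\mathcal P}c_U=(e\tau)^{|T|}\sum_{\mathcal P}\prod_{U\in\mathcal P}w_U\le(e^2\tau)^{2m}\,\E\prod_{v\in T}\eta_v.
$$
Let $W'=W'(\bzeta)=\sum_{i,j}a_{ij}^2\eta_{1i}\eta_{2j}$. Expand $W^m$ and use $\gamma_v^2\le1$ to drop repeated factors. The last display then yields
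\begin{equation}\label{eq:WW}
\|W\|_{L_m}\le e^4\tau^2\|W'\|_{L_m}.
\end{equation}

\subsubsection*{Step 3. Integrating out the clusters}
We use the Poisson identity $\E[N_\beta f(\bzeta)]=w_\beta\E f(\bzeta+\beta)$ twice. For bounded $f$ it gives
$$
\E[\zeta_{1i}\zeta_{2j}f(\bzeta)]=\sum_\beta w_\beta\beta_{1i}\beta_{2j}\E f(\bzeta+\beta)+\sum_{\beta,\beta'}w_\beta w_{\beta'}\beta_{1i}\beta'_{2j}\E f(\bzeta+\beta+\beta').
$$
Put $\Delta=\|\bA\|_2^2$. Every row and column of $\bA$ has squared length at most $\Delta$, so $W'(\bzeta+\beta)\le W'(\bzeta)+\Delta|\beta|$. For $0\le\theta\le1/\Delta$, the function $f=e^{\theta W'}$ thus satisfies $f(\bzeta+\beta)\le e^{|\beta|}f(\bzeta)$. Using $\eta_v\le\zeta_v$ and (\ref{eq:weights}), we obtain
$$
\E\big[W'e^{\theta W'}\big]\le\mu\,\E e^{\theta W'},\qquad\mu=\|\bA\|_{F,\rho}^2/\tau^2.
$$
Integration over $\theta$ gives $\E e^{W'/\Delta}\le e^{\mu/\Delta}$. Hence $\PP[W'>\mu+\Delta s]\le e^{-s}$ for $s>0$, and $\|W'\|_{L_m}\le\mu+m\Delta$. With (\ref{eq:WW}), this proves (\ref{eq:W}). \qed

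\subsection{Proof of Lemma \ref{lem:general} (general masks)}

Write $r=2m$. For a vector $\bb$ and non-negative weights $\omega=(\omega_i)$, put $|\bb|_{s,\omega}=(\sum_i\omega_i|b_i|^s)^{1/s}$. We shall use
\begin{equation}\label{eq:interp}
|\bb|_{r,\omega}\le5\big(\max_i|b_i|+r^{-2}|\bb|_{2,\omega}\big).
\end{equation}
Indeed, if $a$ is the quantity in parentheses, then $|\bb|_{r,\omega}^r\le a^{r-2}(r^2a)^2$, and $r^{4/r}\le e^{4/e}<5$. We also need the following cumulant version of the moment bound of \cite{HMO}.

\begin{lemma}\label{lem:cumulant}
Let $H$ be a symmetric random variable in $L_r$ whose cumulants satisfy $0\le\kappa_{2k}(H)\le(2k)!\sum_i\omega_ib_i^{2k}$ for $1\le k\le m$. Then
$$
\|H\|_{L_r}\le2e\big(\sqrt r\,|\bb|_{2,\omega}+r|\bb|_{r,\omega}\big).
$$
\end{lemma}

\begin{proof}
The number $\E H^r/r!$ is the coefficient of $s^r$ in $\exp\{\sum_{k\le m}\kappa_{2k}(H)s^{2k}/(2k)!\}$, a series with non-negative coefficients. Also, $x^{2k}\le4^{-k}\{(2x)^2+(2x)^r\}$ for $1\le k\le m$. Hence, for $s>0$,
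$$
\frac{s^r\E H^r}{r!}\le\exp\Big\{\tfrac13(2s|\bb|_{2,\omega})^2+\tfrac13(2s|\bb|_{r,\omega})^r\Big\}.
$$
Let $a=\max(r^{-1/2}|\bb|_{2,\omega},|\bb|_{r,\omega})$. If $a=0$, then $H=0$. Otherwise take $s=1/(2a)$. The right side is then at most $e^{(r+1)/3}\le e^r$, so $\|H\|_{L_r}\le2era$.
\end{proof}

\subsubsection*{Step 1. Replacing the mask by clusters}
Replace $\bgamma$, $\bA$, $\Lambda(\bx)$ and $\tau$ by $\bgamma/\sqrt\tau$, $\tau\bA$, $\Lambda(\bx/\tau)$ and $1$. Then $\rho_v$ and $\rho_{12,ij}$ become $\rho_v/\tau$ and $\rho_{12,ij}/\tau^2$, and neither side of the desired inequality changes. So we assume $\tau=1$ and abbreviate
$$
E_1=\|\bA\|_{F,\rho},\qquad E_2=\|\bA\|_{2,\rho},\qquad E_3=\|\bA\|_{R,\rho},\qquad E_4=\|\bA\|_{\max}.
$$

List the clusters of Appendix \ref{app:poisson} as $\beta^{(1)},\beta^{(2)},\ldots$, with type $\beta$ appearing $N_\beta$ times. Take independent standard normal variables $g_v^{(l)}$, independent of the clusters, and set
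$$
\bX_l=\Big(\sqrt{\beta^{(l)}_{1i}}\,g^{(l)}_{1i}\Big)_{i\le n},\qquad
\bY_l=\Big(\sqrt{\beta^{(l)}_{2j}}\,g^{(l)}_{2j}\Big)_{j\le n}.
$$
Given the clusters, the $2n$ coordinates of $\sum_l\bX_l$ and $\sum_l\bY_l$ are independent centered normal variables with variances $\zeta_v$. By (\ref{eq:domination}), we may apply (\ref{eq:compare}) with $\gamma'_v=\sqrt{\zeta_v}$ and $L=e$. This gives
\begin{equation}\label{eq:split}
\|S_0\|_{L_r}\le16eK\big(\|S_1\|_{L_r}+\|S_2\|_{L_r}\big),
\end{equation}
where $S_1=\sum_l\bX_l^\top\bA\bY_l$ and $S_2=\sum_{l\ne l'}\bX_l^\top\bA\bY_{l'}$.

\subsubsection*{Step 2. Terms within one cluster}
For a fixed matrix $\bB$, conditioning on $\bg_2$ and Minkowski's inequality give
$$
\E(\bg_1^\top\bB\bg_2)^{2k}=(2k-1)!!\,\E\|\bB\bg_2\|_2^{2k}\le\{(2k-1)!!\}^2\|\bB\|_F^{2k}\le(2k)!\,\|\bB\|_F^{2k}.
$$
A cluster of type $\beta$ contributes such a term to $S_1$, with squared Frobenius norm
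$$
f_\beta^2=\sum_{i,j}a_{ij}^2\beta_{1i}\beta_{2j}\le E_4^2|\beta|^2.
$$
The sum $S_1$ is symmetric and compound Poisson. Its cumulant of order $2k$ is the sum over $\beta$ of $w_\beta$ times the $2k$-th moment of one contribution of type $\beta$. For $1\le k\le m$ we have $|\beta|^{2k-2}\le(2k-2)!\,e^{|\beta|}\le r^{2k-2}e^{|\beta|}$. By (\ref{eq:weights}),
$$
0\le\kappa_{2k}(S_1)\le(2k)!\,(rE_4)^{2k-2}\sum_\beta w_\beta e^{|\beta|}f_\beta^2\le(2k)!\,(rE_4)^{2k-2}E_1^2.
$$
Apply Lemma \ref{lem:cumulant} and (\ref{eq:interp}) with the single coordinate $b=rE_4$ and the weight $\omega=E_1^2/b^2$. We get
\begin{equation}\label{eq:S1}
\|S_1\|_{L_r}\le C\big(\sqrt rE_1+r^2E_4\big).
\end{equation}

\subsubsection*{Step 3. Decoupling the clusters}
We use the random bipartition of \cite{RV}, applied to clusters in place of coordinates. Color each cluster red or blue by an independent fair coin. Let $\bX$ be the sum of the red $\bX_l$, and $\bY$ the sum of the blue $\bY_l$. The average of $4\bX^\top\bA\bY$ over the colors is $S_2$, so
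\begin{equation}\label{eq:decouple}
\|S_2\|_{L_r}\le4\|\bX^\top\bA\bY\|_{L_r}.
\end{equation}
The numbers of red and blue clusters of the various types are independent Poisson variables with means $w_\beta/2$. Hence $\bX$ and $\bY$ are independent.

For fixed $\bb\in\mathbb{R}^n$, the variable $\bb^\top\bX$ is symmetric and compound Poisson, with
$$
\kappa_{2k}(\bb^\top\bX)=\frac{(2k)!}{2^kk!}\sum_\beta\frac{w_\beta}2\Big(\sum_i\beta_{1i}b_i^2\Big)^k.
$$
H\"older's inequality gives
$$
\Big(\sum_i\beta_{1i}b_i^2\Big)^k\le|\beta|^{k-1}\sum_i\beta_{1i}b_i^{2k}\le(k-1)!\,e^{|\beta|}\sum_i\beta_{1i}b_i^{2k}.
$$
By (\ref{eq:weights}), the cumulant is at most $(2k)!\sum_i\rho_{1i}b_i^{2k}$. The same argument applies to $\bY$, and Lemma \ref{lem:cumulant} yields
\begin{equation}\label{eq:linear}
\begin{aligned}
\|\bb^\top\bX\|_{L_r}&\le2e\big(\sqrt r\,|\bb|_{2,\brho_1}+r|\bb|_{r,\brho_1}\big),\\
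\|\bb^\top\bY\|_{L_r}&\le2e\big(\sqrt r\,|\bb|_{2,\brho_2}+r|\bb|_{r,\brho_2}\big).
\end{aligned}
\end{equation}

\subsubsection*{Step 4. Iterating the linear bound}
This step follows the argument of \cite{KL} and of \citet[proof of Theorem 2]{DHWZ25}. It needs only (\ref{eq:linear}), and not independence of the coordinates. Conditioning on $\bY$,
\begin{equation}\label{eq:iterate}
\|\bX^\top\bA\bY\|_{L_r}\le C\sqrt r\,\big\||\bA\bY|_{2,\brho_1}\big\|_{L_r}+Cr\big\||\bA\bY|_{r,\brho_1}\big\|_{L_r}.
\end{equation}
Let $u_i=(\sum_ja_{ij}^2\rho_{2j})^{1/2}$ and $u'_j=(\sum_ia_{ij}^2\rho_{1i})^{1/2}$. By (\ref{eq:interp}),
$$
|\bu|_{r,\brho_1},\ |\bu'|_{r,\brho_2}\le5(E_3+r^{-2}E_1),\qquad
\Big(\sum_{i,j}\rho_{1i}\rho_{2j}|a_{ij}|^r\Big)^{1/r}\le5(E_4+r^{-2}E_1).
$$

For the second term of (\ref{eq:iterate}), apply (\ref{eq:linear}) to each row of $\bA$ and use Minkowski's inequality:
\begin{align*}
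r\big\||\bA\bY|_{r,\brho_1}\big\|_{L_r}&=r\Big(\sum_i\rho_{1i}\|(\bA\bY)_i\|_{L_r}^r\Big)^{1/r}\\
&\le Cr^{3/2}|\bu|_{r,\brho_1}+Cr^2\Big(\sum_{i,j}\rho_{1i}\rho_{2j}|a_{ij}|^r\Big)^{1/r}
\le C\big(E_1+r^{3/2}E_3+r^2E_4\big).
\end{align*}

For the first term, let $\bg$ be a standard normal vector independent of $\bY$, and put $\bU=\bA^\top\bD(\brho_1)^{1/2}\bg$. Since $\sqrt r\|\bx\|_2\le C\|\bg^\top\bx\|_{L_r}$ for fixed $\bx$, conditioning first on $\bY$ and then on $\bg$ gives
$$
\sqrt r\,\big\||\bA\bY|_{2,\brho_1}\big\|_{L_r}\le C\|\bU^\top\bY\|_{L_r}\le C\sqrt r\,\big\||\bU|_{2,\brho_2}\big\|_{L_r}+Cr\big\||\bU|_{r,\brho_2}\big\|_{L_r}.
$$
The variable $|\bU|_{2,\brho_2}$ is an $E_2$-Lipschitz function of $\bg$ with mean at most $E_1$. By Gaussian concentration, its $L_r$ norm is at most $E_1+C\sqrt rE_2$. Each $U_j$ is centered normal with standard deviation $u'_j$, so $\||\bU|_{r,\brho_2}\|_{L_r}\le\sqrt r\,|\bu'|_{r,\brho_2}$. Altogether,
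$$
\|\bX^\top\bA\bY\|_{L_r}\le C\big(\sqrt rE_1+rE_2+r^{3/2}E_3+r^2E_4\big).
$$
This bound, (\ref{eq:split}), (\ref{eq:S1}) and (\ref{eq:decouple}) prove Lemma \ref{lem:general}. \qed

\section{Proof of Theorem \ref{thm:per}}\label{app:per}

This proof uses nothing from Appendix \ref{app:main}. Let $\bz,\bz'$ be independent vectors of i.i.d.\ standard complex normal variables, normalized by $\E|z_i|^2=1$. For a fixed real matrix $\bB$, put $Q=\bz^\top\bB\bz'$.

By the complex Gaussian moment formula \citep{Reed}, $\E\prod_{k\le m}z_{i_k}\overline{z_{i'_k}}$ is the number of permutations $\sigma$ with $i'_k=i_{\sigma(k)}$ for all $k$. Therefore
\begin{equation}\label{eq:per}
\begin{aligned}
\E|Q|^{2m}&=\sum_{\bi,\bj}\prod_kb_{i_kj_k}\sum_{\sigma,\sigma'}\prod_kb_{i_{\sigma(k)}j_{\sigma'(k)}}\\
&=m!\sum_{\bi,\bj}\per(\bB_{\bi\bj})\prod_kb_{i_kj_k}=\sum_{\bi,\bj}\per(\bB_{\bi\bj})^2.
\end{aligned}
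\end{equation}
The last step averages over the reorderings of $\bj$, which leave the permanent unchanged. Identities of this kind are standard for bosonic states \citep[see, e.g.,][]{AA}; here we use the fact that all terms are non-negative.

Conditioning on $\bz'$ gives $\E|Q|^{2m}=m!\,\E\|\bB\bz'\|_2^{2m}$. The last expectation is at least $\|\bB\|_F^{2m}$ by Jensen's inequality. It is also at least $m!\|\bB\|_2^{2m}$, by projection onto a top singular vector. Since $m!\ge(m/e)^m$,
\begin{equation}\label{eq:lowerQ}
\sqrt{2m}\|\bB\|_F+2m\|\bB\|_2\le(\sqrt{2e}+2e)\|Q\|_{L_{2m}}\le8\|Q\|_{L_{2m}}.
\end{equation}
Splitting $\bz$ and $\bz'$ into real and imaginary parts writes $Q$ as a sum of four terms, each with modulus distributed as $|\bg_1^\top\bB\bg_2|/2$. Thus
\begin{equation}\label{eq:upperQ}
\|Q\|_{L_{2m}}\le2\|\bg_1^\top\bB\bg_2\|_{L_{2m}}.
\end{equation}

Now condition on $\cG$ and take $\bB=\bD(\bgamma_1)\bA\bD(\bgamma_2)$, so that
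$$
\per(\bB_{\bi\bj})=\per(\bA_{\bi\bj})\prod_k\gamma_{1i_k}\gamma_{2j_k}.
$$
The average of (\ref{eq:per}) over the mask is $\|\bA\|_{\bgamma,m}^{2m}$. Assumption \ref{as:data} and (\ref{eq:lowerQ}), raised to the power $2m$ and averaged, give the first inequality of the theorem. The second follows in the same way from (\ref{eq:upperQ}).

Finally, $\|\bA\|_{\bgamma,m}^{2m}$ is a non-negative combination of the moments $\E\bgamma^{2\beta}$ with $|\beta|=2m$. Hence $\|\bA\|_{\bgamma,m}\le L\|\bA\|_{\bgamma',m}$, which gives (\ref{eq:compare}). \qed

\section{Proofs of the remaining results}\label{app:examples}

\subsection{Proof of Lemma \ref{lem:majorant}}

(a) Denote the polynomial by $\Lambda$. Up to degree $2m$ we have $\log\cM\preceq\Lambda$. Suppose $\cM\preceq e^\Lambda$ up to degree $s<2m$, which is true for $s=0$. Both $\cM$ and $\Lambda$ have non-negative coefficients. Therefore, up to degree $s$ and for every $v$,
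$$
\partial_v\cM=\cM\,\partial_v\log\cM\preceq\cM\,\partial_v\Lambda\preceq e^\Lambda\partial_v\Lambda=\partial_ve^\Lambda.
$$
So $\cM\preceq e^\Lambda$ up to degree $s+1$, and induction finishes the proof.

(b) Put $y_v=e^{x_v}-1$. Then
$$
\cM=\E\prod_v(1+\gamma_vy_v)=\sum_T\PP[\gamma_v=1\text{ for all }v\in T]\prod_{v\in T}y_v.
$$
By hypothesis, this is dominated by $\exp\{\sum_U\nu(U)\prod_{v\in U}y_v\}$ up to degree $2m$, as a series in the $y_v$. Each $y_v$ is a series in $x_v$ with non-negative coefficients and no constant term, so the domination persists after substitution. \qed

\medskip
For later use, put $y=e^{1/\tau}-1$. The majorant in (b) has
\begin{equation}\label{eq:rhoB}
\rho_v=e^{1/\tau}\sum_{U\ni v}\nu(U)y^{|U|-1},\qquad
\rho_{12,ij}=e^{2/\tau}\sum_{U\ni(1,i),(2,j)}\nu(U)y^{|U|-2}.
\end{equation}

\subsection{Proof of Corollary \ref{cor:product}}

If $G=0$, then $S=0$ almost surely, so assume $G>0$. We bound the diagonal and off-diagonal parts separately and add the results.

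The diagonal part is the bilinear form with matrix $\bA-\bA_{\rm off}$ and masks $(\bgamma_1*\bgamma_2,\bone)$. By (\ref{eq:product}) with $I=J$ and the proof of Lemma \ref{lem:majorant}(b), these masks have the majorant $\sum_j\pi_{12,j}(e^{x_{1j}}-1)+\sum_jx_{2j}$. Lemma \ref{lem:bounded} with $\tau=1$ bounds this part by $CK(\sqrt m\|\bA\|_{F,\pi}+m\max_j|a_{jj}|)$.

For the off-diagonal part, use Lemma \ref{lem:majorant}(b) with $\nu(\{v\})=\pi_v$, $\nu(\{(1,j),(2,j)\})=\pi_{12,j}$, and $\nu=0$ otherwise. By (\ref{eq:rhoB}), $\rho_v\le e^{2/\tau}\pi_v$, and $\rho_{12,ij}=0$ for $i\ne j$. Since $\|\bA_{\rm off}\|_2\le2\|\bA\|_2$, Lemma \ref{lem:bounded} with $\tau=1$ gives the bound $CK(\sqrt m\|\bA\|_{F,\pi}+m\|\bA\|_2)$.

Lemma \ref{lem:general} with $\tau=1/s$, $s\ge1$, gives the alternative bound $CK(e^{2s}G+H/s)$. Put $x=H/G$ and $s=1+\frac14\log(1+x)$. Then
$$
e^{2s}=e^2\sqrt{1+x}\le C\Big(1+\frac{x}{\log(e+x)}\Big),\qquad\frac1s\le\frac4{\log(e+x)}.
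$$
This proves the bound for $S_0$.

In the setting of (\ref{eq:PWL}), condition (\ref{eq:product}) holds with equality for all $m$. With $\cG=\sigma(\bgamma)$,
$$
\E[S|\cG]-\E S=\sum_ja_{jj}\E[Z_{1j}Z_{2j}]\,(\gamma_{1j}\gamma_{2j}-\pi_{12,j}).
$$
The summands are independent, and $|\E Z_{1j}Z_{2j}|\le2K_1K_2$. By Bernstein's inequality, the $L_{2m}$ norm of the sum is at most $CK_1K_2(\sqrt m\|\bA\|_{F,\pi}+m\max_j|a_{jj}|)$. The bound thus extends to $S-\E S$. As $\max_j|a_{jj}|\le\|\bA\|_2$, the argument at the start of Appendix \ref{app:main} gives (\ref{eq:PWL}). \qed

\subsection{Proof of Proposition \ref{prop:examples}}

(a) Let $\nu(U)=\E\prod_{v\in U}\gamma_v$ if $U$ is connected, and $\nu(U)=0$ otherwise. Partitioning $T$ into its connected components verifies the hypothesis of Lemma \ref{lem:majorant}(b). For $\tau=4d$ we have $y\le1/(3d)$.

Let $\phi(v)$ be the sum of $y^{|U|-1}$ over connected $U\ni v$. We show $\phi(v)\le2$ by induction on the number of vertices. Each component of $U\setminus\{v\}$ contains a neighbor of $v$, and we assign the component to the first such neighbor. The induction hypothesis for the graph without $v$ then gives $\phi(v)\le(1+2y)^d\le e^{2/3}<2$.

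A connected set containing $u\ne v$ is a disjoint union of a connected set containing $u$ and one containing $v$: cut a spanning tree on the path between them. So the sum of $y^{|U|-2}$ over such sets is at most $\phi(u)\phi(v)\le4$. Now (\ref{eq:rhoB}) gives $\rho_v\le2e^{1/4}\E\gamma_v$ and $\rho_{12,ij}\le4e^{1/2}\E\gamma_{1i}\gamma_{2j}$.

(b) For non-empty $U\subset[n]$, put $\nu(U)=\pi\lambda^{\max U-\min U}$, with $0^0=1$. The right side of (\ref{eq:burst}) expands as the sum of $\prod_U\nu(U)$ over the partitions of $j_1,\ldots,j_k$ into consecutive runs. Also $\cM\preceq\E\exp\{\sum_j(x_{1j}+x_{2j})\delta_j\}$. The proof of Lemma \ref{lem:majorant}(b), applied to $(\delta_j)$, gives the majorant
$$
\Lambda(\bx)=\sum_U\nu(U)\prod_{j\in U}\big(e^{x_{1j}+x_{2j}}-1\big).
$$
For $\tau=5/(1-\lambda)$, let $\tilde y=e^{2/\tau}-1$, which is at most $(1-\lambda)/2$. Summing over the elements of $U$ on one side of a given element contributes a factor of at most
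$$
\sum_{k\ge0}\Big(\tilde y\sum_{s\ge1}\lambda^s\Big)^k\le2.
$$
Hence $\rho_{1j}=\rho_{2j}=\rho_{12,jj}\le4(1+\tilde y)\pi\le6\pi$. If $s=|i-j|\ge1$, the elements strictly between $i$ and $j$ contribute $(1+\tilde y)^{s-1}$. Thus
$$
\rho_{12,ij}\le4(1+\tilde y)^2\pi\lambda^s(1+\tilde y)^{s-1}\le6\pi\{\lambda(1+\tilde y)\}^s\le6\pi\Big(\frac{1+\lambda}2\Big)^s.
$$

(c) If $\boldsymbol\Sigma$ is the covariance matrix of $(\varepsilon_v)$, the cumulant generating function of $(\varepsilon_v^2)$ is $-\frac12\log\det\{\bI-2\boldsymbol\Sigma\bD(\bx)\}$. Let $\bW$ be the matrix of absolute values of the entries of $\boldsymbol\Sigma$. Expanding in traces shows that this function is dominated by
$$
\Lambda_0(\bx)=\sum_{k\ge1}\frac{2^{k-1}}k\tr\big[\{\bW\bD(\bx)\}^k\big]=-\frac12\log\det\{\bI-2\bW\bD(\bx)\}.
$$
With $\bG=\{\bI-2\bW\bD(\bx)\}^{-1}\bW$, differentiation gives $\partial_v\Lambda_0=G_{vv}$ and $\partial_u\partial_v\Lambda_0=2G_{uv}G_{vu}$. The entries of $\bW^{k+1}$ are at most $L^k$. At $\bx=\bone/(4L)$, the entries of $\bG=\sum_{k\ge0}(2L)^{-k}\bW^{k+1}$ are therefore at most 2.

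Since $\gamma_v^2\le2\sigma^2(1+\varepsilon_v^2)$, the series $2\sigma^2\sum_vx_v+\Lambda_0(2\sigma^2\bx)$ is a majorant. For $\tau=8\sigma^2L$ it has $\rho_v\le2\sigma^2(1+2)$ and $\rho_{12,ij}\le4\sigma^4\cdot8$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

Fix $0<\epsilon<1$, let $\tau\ge1$, and put $n=\lceil\tau^2/\epsilon\rceil$. Let $\bgamma_1$ have i.i.d.\ Bernoulli$(\epsilon)$ entries. With probability $\epsilon$, independently of $\bgamma_1$, set $\bgamma_2=\bgamma_1$. Otherwise let $\bgamma_2$ be an independent copy of $\bgamma_1$. Take $\bA=\bI$ and $(\bZ_1,\bZ_2)=(\bg_1,\bg_2)$.

With $y_v=e^{x_v}-1$,
$$
\cM=(1-\epsilon)\prod_v(1+\epsilon y_v)+\epsilon\prod_j\big\{1+\epsilon(y_{1j}+y_{2j}+y_{1j}y_{2j})\big\}.
$$
Repeated use of $1+f\preceq e^f$, valid for $f\succeq0$, gives the majorant
$$
\Lambda=\epsilon\sum_vy_v+\epsilon\Big\{\exp\Big(\epsilon\sum_jy_{1j}y_{2j}\Big)-1\Big\}.
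$$
At $\bx=\bone/\tau$ we have $y_v\le2/\tau$ and $\epsilon\sum_jy_{1j}y_{2j}\le8$. It follows that $\rho_v\le C\epsilon$ and $\rho_{12,jj}\le C\epsilon^2$. Hence $\|\bA\|_{F,\rho}^2\le C\epsilon\tau^2$, while $\|\bA\|_2$, $\|\bA\|_{2,\rho}$, $\|\bA\|_{R,\rho}$ and $\|\bA\|_{\max}$ are at most $C$. If either factor $\tau$ could be replaced by $o(\tau)$, we would obtain
$$
\limsup_{\tau\to\infty}\PP\big[|S|>\tau\big]\le2e^{-c/\epsilon}.
$$
However, in the case where we set $\bgamma_2=\bgamma_1$, the variable $S$ is a sum of $n$ i.i.d.\ centered terms of variance $\epsilon$, and $S/\tau$ converges in law to $N(0,1)$. The left side is thus at least $0.3\,\epsilon$. This is a contradiction for small $\epsilon$. \qed

\end{document}
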